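\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\Rt}{\mathcal R}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Global synchronization of identical Goodwin's oscillators: bounded solutions and the worst-case optimal saturation level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proskurnikov and Cao (2017) proposed to synchronize identical Goodwin's oscillators with nonlinear (e.g. Michaelis--Menten) kinetics by a diffusive protocol with saturated inputs. Their criterion needs a balanced strongly connected graph, assumes boundedness of solutions under all admissible inputs, and imposes a growth condition that no bounded saturating function can satisfy. The case of linear coupling was left open.

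We remove these three hypotheses. For smooth monotone kinetics, we assume that a single oscillator, fed with the value of the input at synchrony, has an \emph{equilibrium}, and that the graph has a directed spanning tree. Sufficiently strong coupling then makes all nonnegative solutions ultimately bounded and synchronizes them exponentially. This holds for the linear protocol. It also holds for saturated protocols with positive right slope at zero whose amplitude is at least the range $H$ of the repression function (the amplitude is counted upwards from the synchronous input if the graph is not strongly connected). The level $H$ does not depend on the network and is optimal in the worst case: for every smaller amplitude, some classical three-variable Goodwin's oscillator is not globally synchronized by any continuous nonnegative protocol. In particular, the circadian clocks of Gonze et al. synchronize under strong linear coupling for all values of their rate constants.
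\end{abstract}

\section{Introduction}

Many biological rhythms are generated by a chain of reactions whose end product represses the first step. Goodwin's oscillator \cite{Goodwin} is the standard model of this mechanism. In models of circadian clocks \cite{Gonze} the reagents are degraded by enzymes, so that the degradation rates saturate. This makes the analysis of coupled cells difficult. A reaction may receive more substrate than it can remove, and at high concentrations it forgets its initial state arbitrarily slowly.

Global synchronization of such oscillators has been studied by means of incremental passivity \cite{Stan,Hamadeh}, input-output gains \cite{Scardovi} and contraction \cite{Aminzare}. These criteria need uniform incremental estimates, which for saturating kinetics become available only after the solutions have been bounded. The semipassivity approach \cite{Pogromsky} requires convergent internal dynamics, whereas here a bounded first concentration can drive the second one to infinity. The known bounds for negative feedback loops \cite{Allwright,Angeli,PC} assume that each reaction has a steady state for every input it can receive. The recent papers \cite{Su,Li} deal with linear degradation: \cite{Su} treats heterogeneous oscillators on undirected graphs under a sector condition that excludes saturation, and \cite{Li} finds a local synchronization rate. Consensus with saturated inputs on digraphs is well understood for first- and second-order integrator agents \cite{Wei,Yi,Wang}.

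The closest work is that of Proskurnikov and Cao \cite{PC}. They pointed out the boundedness problem and proposed to pass the diffusive signal, amplified by a gain $c$, through a bounded increasing function $g_0$. Their main result \cite[Theorem 3]{PC} concerns balanced strongly connected graphs and assumes that the solutions are ultimately bounded under all inputs between $0$ and $\sup g_0$. Its synchronization condition is
\begin{equation}\label{old}
c\,\nu(c\|L\|y_*)\lambda_2>\bar k,\qquad \nu(s)=\inf_{|v|\le s}g_0'(v),
\end{equation}
where $L$ is the Laplacian, $\lambda_2$ is the second smallest eigenvalue of $(L+L^\top)/2$, $y_*$ bounds the outputs and $\bar k$ is a passivity gain. To obtain \eqref{old} for large $c$, it is assumed that $s\nu(s)\to\infty$. However,
\begin{equation}\label{vacuous}
2s\nu(s)\le g_0(s)-g_0(-s)\le \sup g_0-\inf g_0,
\end{equation}
so no bounded function has this property. Hence it remains to be determined which saturated protocols synchronize the network. Boundedness and synchronization under \emph{linear} coupling are stated in \cite{PC} as open problems.

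This paper contains three results. First, the boundedness hypothesis of \cite{PC} is equivalent to the existence of an equilibrium under the largest input (Theorem~\ref{thm.bound}). Second, our main result (Theorem~\ref{thm.main}) establishes global exponential synchronization under strong coupling on every digraph with a spanning tree. It needs an equilibrium only under the input applied \emph{at synchrony}. It covers linear protocols, and saturated protocols whose amplitude exceeds an explicit threshold. This threshold is smaller than the range $H$ of the repression function, whatever the size and weights of the network. Third, some threshold is unavoidable for each oscillator with a stable limit cycle, and $H$ cannot be lowered over the class of oscillators (Theorem~\ref{thm.no}).

As in \cite{PC}, the oscillators are identical and the graph is fixed. Our sufficient coupling gain is explicit, but conservative.

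\section{A class of Goodwin's oscillators with bounded solutions}\label{sec.model}

Inequalities between vectors are entrywise, and ``eventually'' means for all sufficiently large $t$. Differential inequalities for locally Lipschitz functions are understood almost everywhere. At almost every $t$, the derivative of a maximum or minimum of finitely many such functions equals the derivative of any function attaining it. We often use the following fact: if $\dot z\le-\beta<0$ whenever $z>b\ge 0$, then $z\le b$ after a time $z(0)/\beta$ at the latest, and this inequality persists.

\subsection{The model}

We consider oscillators with $m\ge2$ nonnegative concentrations,
\begin{align}
\dot x_1&=-f_1(x_1)+h(x_m)+u,\qquad y=g_1(x_1),\label{first}\\
\dot x_i&=-f_i(x_i)+g_{i-1}(x_{i-1}),\qquad i=2,\ldots,m.\label{chain}
\end{align}
The following assumption is adopted throughout the paper.

\begin{assumption}\label{ass.osc}
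The functions $f_i,g_i,h:[0,\infty)\to[0,\infty)$ are $C^1$. Furthermore, $f_i(0)=0$ and $f_i'>0$; the $g_i$ are strictly increasing, $g_1\in C^2$ and $g_1'>0$; the function $h$ is nonincreasing and has \emph{range} $H=h(0)-h(\infty)>0$.
\end{assumption}

The $f_i$ may be bounded. The oscillators of \cite[Assumption 2]{PC} with at least two concentrations are included, with $m=n-1$ and $h=-g_n\circ g_{n-1}$ in the notation used there.

\subsection{A boundedness criterion}

Let $u_0\ge0$, and suppose that \eqref{first}, \eqref{chain} with $u\equiv u_0$ has an equilibrium $x^*\ge0$. Then there are vectors $x^*<b^-<b^+$ for which all the numbers
\begin{gather*}
\beta_1=f_1(b_1^+)-h(b_m^-)-u_0,\\
\beta_i=f_i(b_i^+)-g_{i-1}(b_{i-1}^+),\qquad \alpha_i=g_{i-1}(b_{i-1}^-)-f_i(b_i^-)\qquad(i\ge2)
\end{gather*}
are positive. Indeed, take $b_m^+=x_m^*+1$ and choose $b^+_{m-1},\ldots,b_1^+$, and then $b_1^-,\ldots,b_m^-$, successively close enough to the corresponding entries of $x^*$. Given $\bar u\ge u_0$, we put
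\begin{equation}\label{R}
\begin{gathered}
T=\sum_{i=2}^m\frac{b_i^-}{\alpha_i},\qquad R_1=b_1^++(h(0)+\bar u)T,\\
T_i=T+\sum_{l<i}\frac{R_l}{\beta_l},\qquad R_i=b_i^++g_{i-1}(R_{i-1})T_i\qquad(i\ge2).
\end{gathered}
\end{equation}
A continuous function $w(t)\in[0,\infty)^m$ obeying \eqref{chain}, but not necessarily \eqref{first}, will be called a \emph{chain}. The next lemma expresses the fact that a high concentration of any reagent switches off its own supply.

\begin{lemma}\label{lem.chain}
For any chain $w$ the following statements hold.
\begin{enumerate}
\item If $w_i\ge b_i^-$ on $[t-T,t]$ for some $i$, then $w_m(t)\ge b_m^-$.
\item Let $z\ge w_1$ satisfy $\dot z\le-f_1(z)+h(w_m)+u_0$. If $z\le R_1$ eventually, then $w_i\le R_i$ eventually for all $i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $w_{l-1}\ge b_{l-1}^-$ and $w_l\le b_l^-$, then $\dot w_l\ge\alpha_l$. So, while $w_{l-1}\ge b^-_{l-1}$, the variable $w_l$ reaches $b_l^-$ within time $b_l^-/\alpha_l$ and does not fall below it. Applying this for $l=i+1,\ldots,m$ proves 1).

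We prove 2) by induction on $i\ge2$. Let $z\le R_1$ and $w_l\le R_l$ for $l<i$ and $t\ge t_0$. Suppose that $w_i(t)\ge R_i$ at some $t\ge t_0+T_i$. Since $\dot w_i\le g_{i-1}(R_{i-1})$, we have $w_i\ge b_i^+$ on $[t-T_i,t]$. By 1), $w_m\ge b_m^-$ on the interval $[t-T_i+T,t]$, whose length is $\sum_{l<i}R_l/\beta_l$. On this interval $\dot z\le-\beta_1$ whenever $z\ge b_1^+$, so $w_1\le z\le b_1^+$ after time $R_1/\beta_1$. In the same way, for $l=2,\ldots,i-1$ in turn, $w_l\le b_l^+$ after a further time $R_l/\beta_l$. Thus $w_{i-1}(t)\le b_{i-1}^+$ and $\dot w_i(t)\le-\beta_i$. Consequently, $w_i\le R_i$ eventually.
\end{IEEEproof}

\begin{theorem}\label{thm.bound}
For each $u_0\ge0$ the following conditions are equivalent:
\begin{enumerate}
\item the oscillator with $u\equiv u_0$ has a nonnegative equilibrium;
\item there are constants $R_i$ such that every nonnegative solution with $0\le u(t)\le u_0$ eventually satisfies $x_i\le R_i$ for all $i$;
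\item the oscillator with $u\equiv u_0$ has a bounded nonnegative solution.
\end{enumerate}
In 2) one may take the constants \eqref{R} with $\bar u=u_0$.
\end{theorem}
\begin{IEEEproof}
Let 1) hold. If $t\ge T$ and $x_1(t)\ge R_1$, then $x_1\ge b_1^+$ on $[t-T,t]$, because $\dot x_1\le h(0)+\bar u$. By Lemma~\ref{lem.chain}, $x_m(t)\ge b_m^-$, whence $\dot x_1(t)\le-\beta_1$. So $x_1\le R_1$ eventually, and Lemma~\ref{lem.chain} with $w=x$, $z=x_1$ gives 2). Obviously, 2) implies 3).

Let 3) hold, and denote by $\xi_i^-$ and $\xi_i^+$ the lower and upper limits of $x_i$. They are approached along sequences of times on which $\dot x_i\to0$, so
\[
f_1(\xi_1^-)\ge h(\xi_m^+)+u_0,\qquad f_i(\xi_i^-)\ge g_{i-1}(\xi_{i-1}^-),\qquad f_i(\xi_i^+)\le g_{i-1}(\xi_{i-1}^+).
\]
Put $\phi_1(s)=s$ and $\phi_i=f_i^{-1}\circ g_{i-1}\circ\phi_{i-1}$. By the second inequality all the $\phi_i$ are defined at $\xi_1^-$. Their common domain is an interval $[0,\bar s)$. At least one $\phi_i$ is unbounded on it, since otherwise $\bar s$ would be finite and belong to the domain. Take $s\in[\xi_1^-,\bar s)$ with $\phi_i(s)\ge\xi_i^+$ for this $i$. The third inequality gives $\phi_m(s)\ge\xi_m^+$, and the first gives $f_1(s)-h(\phi_m(s))-u_0\ge0$. This expression is nonpositive at $s=0$. It therefore vanishes at some $s^*$, and $(\phi_i(s^*))_{i=1}^m$ is an equilibrium.
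\end{IEEEproof}

\section{Synchronization under linear and saturated couplings}\label{sec.sync}

Consider $N\ge2$ copies of the oscillator, with states $x^j$, coupled by the protocol of \cite{PC},
\begin{equation}\label{proto}
u^j=g_0(cv^j),\qquad v^j=\sum_{k=1}^Na_{jk}(y^k-y^j),\qquad c>0.
\end{equation}
The matrix $A=(a_{jk})$ is nonnegative and has zero diagonal. We denote by $a$ its smallest positive entry and by $d$ its largest row sum. Node $k$ is a \emph{neighbor} of $j$ if $a_{jk}>0$. A node is a \emph{root} if it can be reached from every node by successive steps to neighbors. Let $\Rt$ be the set of roots; every neighbor of a root is a root. The graph has a directed spanning tree if and only if $\Rt\ne\emptyset$, and it is strongly connected if and only if all nodes are roots.

\begin{assumption}\label{ass.g0}
The function $g_0:\R\to\R$ is nondecreasing and locally Lipschitz, and $u_0=g_0(0)\ge0$. For some $0<\kappa_-\le\kappa_+$, the inequality
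\begin{equation}\label{sector}
g_0(s)-u_0\ge\min\{\kappa_-s,\kappa_+s\}
\end{equation}
holds in one of two senses: (U) for all $s\in\R$; or (S) for $s$ near zero, $g_0$ being bounded.
\end{assumption}

\begin{assumption}\label{ass.net}
The graph has a root, and the oscillator with $u\equiv u_0$ has a nonnegative equilibrium.
\end{assumption}

Both assumptions are in force throughout this section. The unsaturated case (U) contains the linear protocol $g_0(s)=s$. The saturated case (S) contains all smooth bounded $g_0\ge0$ with $g_0'>0$. It also contains
\begin{equation}\label{rect}
g_0(s)=\min\{M,\max\{0,s\}\},
\end{equation}
whose inputs are nonnegative and vanish at synchrony. In case (S) we write $u_-=\inf g_0$, $u_+=\sup g_0$ and define the \emph{amplitude}
\[
M=\begin{cases}u_+-u_-&\text{if the graph is strongly connected,}\\ u_+-u_0&\text{otherwise.}\end{cases}
\]

We take the constants \eqref{R} with $\bar u=u_0$ in case (U) and $\bar u=u_+$ in case (S). With the convention $g_m=h$, put
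\[
\B=\prod_{i=1}^m[0,R_i+1],\quad \lambda=\min_i\min_{[0,R_i+1]}f_i',\quad \ell=\max_i\max_{[0,R_i+1]}|g_i'|,\quad \ell_0=\min_{[0,R_1+1]}g_1',
\]
where $1\le i\le m$, and let $G=\max\{1,2\ell/\lambda\}$. None of these depends on the graph or on $c$.

The protocol obeys a \emph{maximum principle}: a node with the largest $x_1$, among all nodes or among the roots, has $u^j\le u_0$, and a node with the smallest $x_1$ in either set has $u^j\ge u_0$. Hence the nonnegative orthant is invariant. Also, $\max_jx_1^j$ grows at most linearly, so the solutions exist for all $t\ge0$.

Given a solution, let $w$ be the chain with $w_1=\min_jx_1^j$ and $w_i(0)=0$ for $i\ge2$, and put
\[
\hat x=\max_{r\in\Rt}x_1^r,\qquad q=\limsup_{t\to\infty}(\hat x-w_1).
\]
Comparison in \eqref{chain} gives $w\le x^j$ for all $j$. By the maximum principle,
\begin{equation}\label{top}
\dot{\hat x}\le-f_1(\hat x)+h(w_m)+u_0.
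\end{equation}
The oscillators may receive inputs larger than $u_0$, so Theorem~\ref{thm.bound} does not bound them directly. We first bound the auxiliary chain $w$, and then their distances from it.

\subsection{Bounds for the auxiliary chain}

The following lemma is a one-sided version of the usual max--min estimate for consensus algorithms, cf. \cite{Moreau}. Let
\[
\psi(s)=\min\{\ell_0\kappa_-s,\ell\kappa_+s\},\qquad \eta=e^{-\ell\kappa_+d}\min_{j,\;r\in\Rt}\big(e^{\ell_0\kappa_-A}\big)_{jr}\in(0,1].
\]

\begin{lemma}\label{lem.mix}
Let $z^1,\ldots,z^N$ be locally Lipschitz, $\hat z=\max_{r\in\Rt}z^r$ and $Z=\hat z-\min_jz^j$. Suppose that
\[
\dot z^j\ge c\,\psi\Big(\sum_ka_{jk}(z^k-z^j)\Big)+e_-(t)\quad\forall j,\qquad \dot{\hat z}\le e_+(t)
\]
with continuous $e_\pm$. Then, for $\tau=1/c$,
\begin{equation}\label{mix}
Z(t+\tau)\le(1-\eta)Z(t)+\int_t^{t+\tau}(e_+-e_-)\,ds.
\end{equation}
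\end{lemma}
\begin{IEEEproof}
For $s\ge t$ let $p^j(s)=z^j(s)-\min_kz^k(t)-\int_t^se_-$. The minimum of the $p^j$ is nondecreasing, so $p\ge0$. Therefore $\dot p\ge c(\ell_0\kappa_-A-\ell\kappa_+dI)p$. Since $A$ is nonnegative, this gives $p(t+\tau)\ge e^{-\ell\kappa_+d}e^{\ell_0\kappa_-A}p(t)$. In particular, $p^j(t+\tau)\ge\eta\max_{r\in\Rt}p^r(t)=\eta Z(t)$ for all $j$. Combining this with $\hat z(t+\tau)\le\hat z(t)+\int_t^{t+\tau}e_+$ proves \eqref{mix}.
\end{IEEEproof}

\begin{lemma}\label{lem.apriori}
In case (S), $\max_jx_1^j\le R_1$ eventually, for every $c>0$. In case (U), put
\begin{equation}\label{SU}
S=\frac{\ell\,(f_1(R_1)+h(0)+u_0)}{\ell_0\eta}
\end{equation}
and let $S/c<b_1^+-b_1^-$; then $\hat x\le R_1$ eventually and $q\le S/c$. In both cases $w_i\le R_i$ eventually for all $i$.
\end{lemma}
\begin{IEEEproof}
In case (S), let $t\ge T$ and let node $j$ attain $\max_kx_1^k(t)\ge R_1$. As $\dot x_1^j\le h(0)+u_+$, we have $x_1^j\ge b_1^+$ on $[t-T,t]$. Lemma~\ref{lem.chain} gives $x_m^j(t)\ge b_m^-$. Since $u^j(t)\le u_0$, the maximum has derivative at most $-\beta_1$, and the claim follows.

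In case (U), take $z^j=g_1(\min\{x_1^j,R_1\})$. We check that Lemma~\ref{lem.mix} applies with $e_-=-\ell f_1(R_1)$ and $e_+=\ell(h(0)+u_0)$. Where $x_1^j<R_1$, the lower bound on $\dot z^j$ follows from \eqref{sector} and $v^j\ge\sum_ka_{jk}(z^k-z^j)$. Where $x_1^j\ge R_1$, this sum is nonpositive and $\dot z^j=0$ almost everywhere. The bound on $\dot{\hat z}$ follows from \eqref{top}. Iterating \eqref{mix} gives $\limsup Z\le(e_+-e_-)/(c\eta)$, and so
\begin{equation}\label{trunc}
\limsup_{t\to\infty}\big(\min\{\hat x,R_1\}-\min\{w_1,R_1\}\big)\le S/c.
\end{equation}
Thus, eventually, $\hat x\ge b_1^+$ implies $w_1\ge b_1^-$. If $t$ is large and $\hat x(t)\ge R_1$, then $\hat x\ge b_1^+$ on $[t-T,t]$ by \eqref{top}. Lemma~\ref{lem.chain} then gives $w_m(t)\ge b_m^-$, so $\dot{\hat x}(t)\le-\beta_1$. Hence $\hat x\le R_1$ eventually, and \eqref{trunc} becomes $q\le S/c$.

The last claim follows from \eqref{top} and Lemma~\ref{lem.chain} with $z=\hat x$.
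\end{IEEEproof}

\subsection{The saturation threshold}

For $s\ge0$ and $i=1,\ldots,m$ define
\[
\mu_i(s)=\min_{0\le x\le R_i}\big(f_i(x+s)-f_i(x)\big),\qquad \omega_i(s)=\max_{0\le x\le R_i}|g_i(x+s)-g_i(x)|.
\]
These functions are continuous and vanish at zero; $\mu_i$ is strictly increasing and $\omega_i$ is nondecreasing. We set $\mu_i^{-1}(s)=\infty$ for $s\ge\sup\mu_i$, and $\omega_i(\infty)=\sup\omega_i$. Let
\[
\sigma_1(s)=s,\qquad\sigma_i=\mu_i^{-1}\circ\omega_{i-1}\circ\sigma_{i-1},\qquad\Gamma=\omega_m\circ\sigma_m\le H.
\]
Put $\varrho(s)=s$ if the graph is strongly connected, and $\varrho(s)=s+\mu_1^{-1}(\Gamma(s))$ otherwise. The threshold is
\begin{equation}\label{Mstar}
M_*=\sup_{0\le s\le R_1}\big[\Gamma(\varrho(s))-\mu_1(s)\big].
\end{equation}
It depends on the graph only through the choice between the two formulas for $\varrho$. For $s\le1$ we have $\mu_i(s)\ge\lambda s$ and $\omega_i(s)\le\ell s$, whence
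\begin{equation}\label{small}
\varrho(s)\le2G^ms,\qquad\sigma_i(\varrho(s))\le1/2\qquad\text{for }0\le s\le G^{-2m}/4.
\end{equation}
Likewise $\Gamma(\varrho(s))\le H/2$ on some interval $[0,s_1]$ with $s_1>0$. For $s\ge s_1$ the bracket in \eqref{Mstar} is at most $H-\mu_1(s_1)$. Therefore
\begin{equation}\label{MH}
0\le M_*<H.
\end{equation}

\begin{lemma}\label{lem.down}
If eventually $\hat x\le R_1$ and $w_i\le R_i$ for all $i$, then for all $i,j$
\[
\limsup_{t\to\infty}(x_i^j-w_i)\le\sigma_i(\varrho(q)),\qquad D:=\limsup_{t\to\infty}\max_{j,k}|h(x_m^j)-h(x_m^k)|\le\Gamma(\varrho(q)).
\]
\end{lemma}
\begin{IEEEproof}
If $z,e\ge0$ and eventually $\dot z\le-\mu_i(z)+e(t)$, then $\limsup z\le\mu_i^{-1}(\limsup e)$. The differences $z_i=x_i^j-w_i$ eventually obey $\dot z_i\le-\mu_i(z_i)+\omega_{i-1}(z_{i-1})$. With $q^j=\limsup(x_1^j-w_1)$, we obtain
\begin{equation}\label{nodewise}
\limsup(x_i^j-w_i)\le\sigma_i(q^j),\qquad\limsup\big(h(w_m)-h(x_m^j)\big)\le\Gamma(q^j).
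\end{equation}
As $h(x_m^k)\le h(w_m)$ for all $k$, it suffices to show that $q^j\le\varrho(q)$.

For a root $q^j\le q$, which settles the strongly connected case. In general, let $P=\max_jx_1^j-\min_{r\in\Rt}x_1^r$. By the maximum principle, eventually
\[
\dot P\le-\mu_1(P)+h(w_m)-\min_{r\in\Rt}h(x_m^r).
\]
Applying \eqref{nodewise} to the roots gives $\limsup P\le\mu_1^{-1}(\Gamma(q))$. It remains to note that $x_1^j-w_1\le P+(\hat x-w_1)$.
\end{IEEEproof}

An extreme node may get no help from the protocol at a given instant, because its neighbors may be at the same level. Nevertheless, over short time intervals almost the whole amplitude $M$ acts against the disagreement, whatever the graph. We prove this with a discrete analogue of the exponential barrier in Hopf's maximum principle \cite{Protter}.

In case (S), given $\ve>0$, choose $s_0>0$ with $g_0(s_0)\ge u_+-\ve/4$ and $g_0(-s_0)\le u_-+\ve/4$, and put
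\begin{equation}\label{SS}
\theta=\frac{\ell_0a}{4\ell d}\le\frac14,\qquad\zeta=\frac{\ell_0a\,\theta^{N-2}}2,\qquad V=f_1(R_1)+H+u_+-u_-,\qquad S=\frac{4s_0}{\zeta}\Big(1+\frac{4V}{\ve}\Big).
\end{equation}

\begin{lemma}\label{lem.sat}
In case (S), for every $c>0$ and every solution, either $q\le S/c$ or
\begin{equation}\label{alt}
M-\ve+\mu_1(q-S/c)\le D.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\delta=s_0/(c\zeta)$, $\Delta=4\delta/\ve$ and $\chi=V\Delta+\delta$, so that $4\chi=S/c$. We consider only times after which all $x_1^j\le R_1$. Then all differences $x_1^j-x_1^k$, and also $Q=\hat x-w_1$, are $V$-Lipschitz.

Fix $t$ with $Q(t)\ge2\chi$ and a root $r$ with $x_1^r(t)=\hat x(t)$. Let $n_j\le N-1$ be the least number of steps from $j$ to $r$. On the interval $J=[t,t+\Delta]$ define
\[
\Phi^-=\min_j\big(x_1^j-\delta\theta^{n_j}\big)\in[w_1-\delta,w_1).
\]
Since $x_1^r-w_1\ge2\chi-V\Delta\ge\delta$ on $J$, the minimum is never attained at $r$. Let it be attained at $j$, so that $n_j\ge1$. Then $x_1^k-x_1^j\ge\delta(\theta^{n_k}-\theta^{n_j})\ge-\delta\theta^{n_j}$ for all $k$. Some neighbor $k$ of $j$ has $n_k=n_j-1$, and for it $x_1^k-x_1^j\ge\frac34\delta\theta^{n_j-1}$. Hence
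\[
v^j\ge\tfrac34\ell_0a\delta\theta^{n_j-1}-\ell d\delta\theta^{n_j}=\tfrac12\ell_0a\delta\theta^{n_j-1}\ge\zeta\delta=s_0/c.
\]
So every minimizing node has $u^j\ge u_+-\ve/4$ and $x_1^j\le w_1+\delta$.

If the graph is not strongly connected, put $\Phi^+=\hat x$; a root $k$ attaining it has $u^k\le u_0$. If the graph is strongly connected, let $n_k'$ be the least number of steps from $k$ to a fixed node attaining $w_1(t)$, and put $\Phi^+=\max_k(x_1^k+\delta\theta^{n_k'})$. The preceding argument with signs reversed shows that a maximizing node has $u^k\le u_-+\ve/4$ and $x_1^k\ge\hat x-\delta$.

In both cases $Q\le\Phi^+-\Phi^-\le Q+2\delta$ on $J$, and the nodes $k,j$ attaining $\Phi^+,\Phi^-$ satisfy
\[
u^j-u^k\ge M-\ve/2,\qquad x_1^k-x_1^j\ge Q(t)-2\chi\ge0.
\]
Integrate $\dot\Phi^+-\dot\Phi^-=\dot x_1^k-\dot x_1^j$ over $J$ and use $2\delta=\ve\Delta/2$. This gives
\begin{equation}\label{window}
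Q(t+\Delta)\le Q(t)+\Delta\big[D+o(1)-\mu_1(Q(t)-2\chi)-M+\ve\big],
\end{equation}
where $o(1)\to0$ as $t\to\infty$.

Suppose that $q>4\chi$ and \eqref{alt} fails, and let $t$ be large. If $Q(t)\ge q-2\chi$, then by \eqref{window} $Q$ decreases over $[t,t+\Delta]$ by at least a fixed positive amount. Otherwise $Q(t+\Delta)<q-2\chi+V\Delta<q-\chi$. As $Q$ is bounded, $Q\le q-\chi$ eventually, contrary to the definition of $q$.
\end{IEEEproof}

\subsection{The synchronization criterion}

We now fix the remaining constants. In case (U), take $S$ from \eqref{SU} and $q_*=\min\{G^{-2m}/4,\,b_1^+-b_1^-\}$. In case (S) with $M>M_*$, take $S$ from \eqref{SS} with $\ve=(M-M_*)/2$, and $q_*=\min\{G^{-2m}/4,\,\ve/\Lambda\}$, where $\Lambda=\max_{[0,2R_1]}f_1'$. In the latter case $S$ does not involve $\kappa_\pm$, and we choose $\kappa_\pm$, and hence $\eta$, so that \eqref{sector} holds for $|s|\le3d\ell G^mS$. This is possible because $g_0$ is monotone and locally Lipschitz.

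Finally, let $K$ be a Lipschitz constant on $\B$, in the maximum norm, of
\[
F(x)=g_1'(x_1)\big(h(x_m)-f_1(x_1)+u_0\big),
\]
and put $K_*=2KG^{2m}/\ell_0$. None of these constants depends on $c$.

\begin{theorem}\label{thm.main}
Let Assumptions~\ref{ass.osc}--\ref{ass.net} hold. In case (S), let $M>M_*$, which is true whenever $M\ge H$. If
\begin{equation}\label{gain}
c>\max\Big\{\frac S{q_*},\ \frac{K_*+\lambda/2}{\eta}\Big\},
\end{equation}
then every solution of \eqref{first}, \eqref{chain}, \eqref{proto} with nonnegative initial data stays nonnegative, eventually satisfies $x^j(t)\in\B$ for all $j$, and synchronizes exponentially:
\[
\max_{j,k}\|x^j(t)-x^k(t)\|=O(e^{-\lambda t/2}).
\]
The box $\B$ and the rate $\lambda$ are independent of the initial data, the graph and $c$.
\end{theorem}
\begin{IEEEproof}
That $M\ge H$ implies $M>M_*$ is \eqref{MH}. By \eqref{gain}, Lemmas~\ref{lem.apriori} and~\ref{lem.down} apply. We claim that $q\le S/c$. In case (U) this is Lemma~\ref{lem.apriori}. In case (S), suppose that $q>S/c$. We have $q\le R_1$, and $\mu_1$ is $\Lambda$-Lipschitz on $[0,R_1]$. So Lemmas~\ref{lem.down} and~\ref{lem.sat} give the contradiction
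\[
M_*\ge\Gamma(\varrho(q))-\mu_1(q)\ge M-\ve-\Lambda S/c>M-2\ve=M_*.
\]

Now Lemma~\ref{lem.down} and \eqref{small} yield $\limsup x_i^j\le R_i+1/2$ and $\limsup|cv^j|\le2d\ell G^mS$. Thus, for $t$ beyond some $t_0$, all $x^j$ lie in $\B$ and \eqref{sector} holds at $s=cv^j$. Since
\[
\dot y^j=F(x^j)+g_1'(x_1^j)(u^j-u_0),
\]
Lemma~\ref{lem.mix} applies for $t\ge t_0$ with $z^j=y^j$, $e_-=\min_jF(x^j)$ and $e_+=\max_jF(x^j)$.

To estimate $e_+-e_-$, introduce the nonnegative functions
\[
Q_i=\max_{j,\;r\in\Rt}(x_i^r-x_i^j),\qquad P_i=\max_{j,\;r\in\Rt}(x_i^j-x_i^r).
\]
Then $|x_i^j-x_i^k|\le P_i+Q_i$ and $Q_1\le Z/\ell_0$. For $t\ge t_0$ and $i\ge2$,
\[
\dot Q_i\le-\lambda Q_i+\ell Q_{i-1},\qquad\dot P_1\le-\lambda P_1+\ell Q_m,\qquad\dot P_i\le-\lambda P_i+\ell P_{i-1}.
\]
The middle inequality uses the maximum principle and the fact that $h$ is nonincreasing. It shows why a protocol that only pushes upwards suffices: the negative feedback does the rest.

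Let $E(t)=\max_{t_0\le s\le t}e^{\lambda s/2}Z(s)$. Integrate the inequalities in the order $Q_2,\ldots,Q_m,P_1,\ldots,P_m$. Each step multiplies the weighted maximum by at most $2\ell/\lambda\le G$ and adds a constant. Hence, with $C$ depending on the solution,
\begin{equation}\label{weighted}
e^{\lambda t/2}\big(P_i(t)+Q_i(t)\big)\le C+2G^{2m}E(t)/\ell_0.
\end{equation}
As $e_+-e_-\le K\max_i(P_i+Q_i)$, inequality \eqref{mix} gives, for $t\ge t_0+\tau$,
\[
e^{\lambda t/2}Z(t)\le e^{\lambda\tau/2}\big[(1-\eta+K_*\tau)E(t)+KC\tau\big].
\]
The coefficient of $E(t)$ is at most $\exp((K_*+\lambda/2)\tau-\eta)$, which is less than $1$ by \eqref{gain}. Therefore $E$ is bounded, and \eqref{weighted} completes the proof.
\end{IEEEproof}

\begin{remark}
Neither part of Assumption~\ref{ass.net} can be dropped. Without an equilibrium, all synchronous solutions are unbounded by Theorem~\ref{thm.bound}. Without a root, there are two disjoint groups of nodes with no outside neighbors. If the oscillator has a nonconstant periodic orbit, these groups can follow it with different phases.
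\end{remark}

\begin{remark}
For linear reactions $f_i(x)=p_ix$, $g_i(x)=r_ix$ and a strongly connected graph, \eqref{Mstar} gives
\[
M_*\le\sup_{0\le x\le x'}\Big[h(x)-h(x')-\frac{p_1\cdots p_m}{r_1\cdots r_{m-1}}(x'-x)\Big].
\]
\end{remark}

\begin{remark}
One may discard the growth condition of \cite{PC} and keep only \eqref{old}. By \eqref{vacuous} and $\lambda_2\le\|L\|$, that inequality forces $M>2\bar ky_*$. Here $\bar k=\gamma_2\cdots\gamma_n-1/\gamma_1$ and $y_*=g_1(\bar x_1)$, the gains $\gamma_i$ being computed for assumed ultimate bounds $\bar x_i$. They are obtained from quadratic incremental storage functions, which require $g_1,\ldots,g_{n-1}$ to be affine: the input increment is arbitrary, so the derivative of the storage function must equal the output increment.

In this affine case, a solution with the bounds $\bar x_i$ on a strongly connected graph has $q\le\bar x_1$ and $D\le\gamma_2\cdots\gamma_ng_1'q$. For it, Lemma~\ref{lem.sat} holds with $\mu_1(s)$ replaced by $\lambda's$, for any positive $\lambda'<g_1'/\gamma_1$. The proof of Theorem~\ref{thm.main} therefore synchronizes these solutions for large $c$ as soon as $M>\bar ky_*$, which is half of the amplitude forced by \eqref{old}.
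\end{remark}

\section{Lower bounds for the saturation level}\label{sec.no}

Let $0\le u_-\le u_+$ and $N\ge2$. In this section a \emph{protocol} is any continuous feedback $u^j=u^j(t,x^1,\ldots,x^N)$ with values in $[u_-,u_+]$; it need not be diffusive or distributed. It is \emph{globally synchronizing} if $x^j(t)-x^k(t)\to0$ for all $j,k$ along every solution with positive initial data. The next lemma adapts the classical topological obstruction to global stabilization \cite{Wilson,Bhat}. Openness is understood relative to the nonnegative orthant.

\begin{lemma}\label{lem.top}
Let $U_2\subset U_1\subset U_0$, where $U_0,U_1$ are open and $U_2$ is compact, and let $x^\circ>0$. Suppose that, under every continuous input with values in $[u_-,u_+]$, the solutions of \eqref{first}, \eqref{chain} starting in $U_1$ stay in $U_0$, and the solution starting at $x^\circ$ stays in $U_2$. If some loop of positive vectors in $U_1$ is not contractible in $U_0$, then no protocol is globally synchronizing.
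\end{lemma}
\begin{IEEEproof}
Extend the loop to a continuous map $\Xi$ of the closed unit disc into the positive orthant. Consider the initial data $x^1(0)=\Xi(\xi)$ and $x^j(0)=x^\circ$ for $j\ge2$. Then $x^2(t)\in U_2$ for all $t$, so it suffices to find such a solution for which $x^1$ never enters $U_1$.

Let the protocol be locally Lipschitz, and suppose that $x^1$ enters $U_1$ for every $\xi$. By continuous dependence and compactness of the disc, there is a time $t_1$ by which it has done so for all $\xi$. Thus $\xi\mapsto x^1(t_1)$ maps the whole disc into $U_0$. For $\xi$ on the boundary, $x^1(t)\in U_0$ for all $t\in[0,t_1]$. The loop is therefore contractible in $U_0$, a contradiction.

A continuous protocol is a locally uniform limit of locally Lipschitz ones with values in $[u_-,u_+]$. The solutions just found for these protocols are uniformly bounded and equicontinuous on bounded time intervals. A subsequence converges to a solution for the given protocol. Since $U_1$ is open, its component $x^1$ never enters $U_1$.
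\end{IEEEproof}

The proof of the second statement below uses an indefinite quadratic form, in the spirit of \cite{Smith}.

\begin{theorem}\label{thm.no}
The following statements hold simultaneously for all $N\ge2$.
\begin{enumerate}
\item Let the oscillator with $u\equiv u_-$ have a nonconstant, orbitally asymptotically stable periodic orbit in the positive orthant. If $u_+-u_-$ is sufficiently small, no protocol is globally synchronizing.
\item Let $u_+-u_-<H$ and $z_0=(H+u_-+u_+)/2$. If $p$ is sufficiently large, no protocol is globally synchronizing for the oscillator
\begin{equation}\label{classic}
\dot x_1=-x_1+\frac H{1+(x_3/z_0)^p}+u,\qquad\dot x_2=x_1-x_2,\qquad\dot x_3=x_2-x_3.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Let $U$ be an open neighborhood of the orbit. For small $r>0$, the solutions with $u\equiv u_-$ starting in the closed $r$-neighborhood of the orbit stay in a compact subset of $U$ and lie in the $r/2$-neighborhood at a common time $t_1>0$. By Gronwall's inequality, if $u_+-u_-$ is small, the perturbed solutions stay in $U$ on $[0,t_1]$ and end in the $r$-neighborhood. By iteration they stay in $U$ forever.

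Apply this to a tubular neighborhood $U=U_0$, in which the orbit is not contractible, and let $U_1$ be the resulting open $r$-neighborhood. Apply it again to the interior of a compact neighborhood $U_2\subset U_1$ of the orbit. Lemma~\ref{lem.top}, with $x^\circ$ on the orbit, proves 1).

2) Put $\xi_i=x_i-z_0$ and $\beta=(H-u_++u_-)/4$. Then
\[
\dot\xi_1=-\xi_1+\varpi,\qquad\dot\xi_2=\xi_1-\xi_2,\qquad\dot\xi_3=\xi_2-\xi_3,
\]
where $\varpi=h(x_3)+u-z_0$ and $|\varpi|\le H$. Note that $u_+-z_0=-2\beta$ and $H+u_--z_0=2\beta$. So, given $\ve>0$, for all large $p$ and all admissible inputs we have $\varpi\le-\beta$ if $\xi_3\ge\ve$, and $\varpi\ge\beta$ if $\xi_3\le-\ve$. In all cases $-\varpi\xi_3\ge\beta|\xi_3|-2H\ve$.

The form $\D=\xi_2^2-2\xi_1\xi_3$ satisfies $\dot\D=-2\D-2\varpi\xi_3$. Hence, for $0\le t\le1$,
\begin{equation}\label{disc}
e^{2t}\D(t)\ge\D(0)+2\beta\int_0^te^s|\xi_3(s)|\,ds-13H\ve.
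\end{equation}
By variation of constants, for $0\le s\le1$,
\[
|e^s\xi_3(s)-\pi(s)|\le Hs^3,\qquad\pi(s)=\xi_3(0)+\xi_2(0)s+\tfrac12\xi_1(0)s^2.
\]
The discriminant of $\pi$ is $\D(0)$, and that of $s\mapsto\pi(\tau s)$ is $\tau^2\D(0)$. All norms on quadratic polynomials are equivalent, so there is an absolute constant $C_0>0$ such that $\D(0)\ge r>0$ implies $\int_0^\tau|\pi|\ge C_0\tau^2\sqrt r$.

Choose $\tau^2=C_0\sqrt r/(2H)$, with $r$ so small that $e^{2\tau}<\min\{3/2,\,1+\beta C_0^2/(2H)\}$. If $\D(0)\ge r$, the integral in \eqref{disc} at $t=\tau$ is at least $C_0\tau^2\sqrt r-H\tau^4=C_0^2r/(4H)$. Therefore
\[
e^{2\tau}\D(\tau)\ge r\Big(1+\frac{\beta C_0^2}{2H}\Big)-13H\ve.
\]
For $\ve$ small enough in terms of $r$, this gives $\D(\tau)\ge r$, while \eqref{disc} gives $\D\ge r/2$ on $[0,\tau]$. By iteration,
\begin{equation}\label{trap}
\D(0)\ge r\quad\Longrightarrow\quad\D(t)\ge r/2\quad\forall t\ge0.
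\end{equation}

Fix a small $r_0<z_0^2/16$, and take $p$ so large that \eqref{trap} holds for both $r=r_0$ and $r=4r_0$. The cube $[0,2z_0]^3$ is invariant, since $2z_0\ge H+u_+$. Let
\[
U_0=\{\D>0\},\qquad U_1=\{\D>r_0\},\qquad U_2=\{\D\ge2r_0\}\cap[0,2z_0]^3.
\]
On the loop $\xi=\frac{z_0}2(-\cos\varphi,\sin\varphi,\cos\varphi)$ we have $x>0$ and $\D\ge z_0^2/4>4r_0$. The planar vector $(\xi_3-\xi_1,\xi_2)$ does not vanish on $U_0$ and winds once around the origin along the loop. So the loop is not contractible in $U_0$, and Lemma~\ref{lem.top} applies with $x^\circ$ on the loop.
\end{IEEEproof}

The oscillator \eqref{classic} satisfies Assumption~\ref{ass.osc} and has an equilibrium for every $u_0\ge0$. Theorems~\ref{thm.main} and~\ref{thm.no} thus give an exact criterion.

\begin{corollary}
Let $H>0$ and let $g_0\ge0$ satisfy Assumption~\ref{ass.g0}(S). Suppose that the graph is strongly connected, or that it has a root and $g_0(0)=\inf g_0$. Consider all oscillators satisfying Assumption~\ref{ass.osc} with range $H$ and having an equilibrium for $u\equiv g_0(0)$. The protocol \eqref{proto} globally synchronizes each of them for sufficiently large $c$ if and only if
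\[
\sup g_0-\inf g_0\ge H.
\]
\end{corollary}

Theorem~\ref{thm.no} does not claim that the nonsynchronizing initial data have positive measure. It is therefore consistent with the simulations of \cite{PC}, where synchronization is observed at a small amplitude.

\section{Example: coupled circadian clocks}

The circadian clock of \cite{Gonze}, which is the example studied in \cite{PC}, has the form \eqref{first}, \eqref{chain} with $m=3$ and
\begin{equation}\label{gonze}
\begin{gathered}
f_1(x)=\frac{\nu_2x}{K_2+x},\qquad f_2(x)=\frac{\nu_4x}{K_4+x},\qquad f_3(x)=\frac{\nu_6x}{K_6+x},\\
g_1(x)=k_3x,\qquad g_2(x)=k_5x,\qquad h(x)=\frac{\nu_1K_1^p}{K_1^p+x^p}.
\end{gathered}
\end{equation}
All parameters are positive, $p\ge1$, and $H=\nu_1$. At an equilibrium $x_2=f_3(x_3)/k_5$, $x_1=f_2(x_2)/k_3$ and $u=f_1(x_1)-h(x_3)$. As $x_3$ runs over $[0,\infty)$, this input runs over $[-\nu_1,u_\infty)$, where
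\[
u_\infty=f_1\big(f_2(\nu_6/k_5)/k_3\big)>0.
\]

\begin{corollary}
For the clocks \eqref{gonze} on any graph with a root, the conclusions of Theorem~\ref{thm.main} hold for all sufficiently large $c$, both under the linear protocol and under \eqref{rect} with $M\ge\nu_1$. For the linear protocol on a balanced strongly connected graph, it suffices that $c\lambda_2\ge C\ln(2N)$, where $C$ depends only on the parameters in \eqref{gonze}.
\end{corollary}
\begin{IEEEproof}
Both protocols have $u_0=0<u_\infty$, so Theorem~\ref{thm.main} gives the first claim.

For the second, write $\operatorname{osc}z=\max_jz^j-\min_jz^j$. The vector of outputs obeys $\dot y=-cLy+e$, where $e^j=F(x^j)$ and $\operatorname{osc}e\le k_3(\nu_1+\nu_2)$. The stochastic matrix $e^{-ctL}$ does not increase $\operatorname{osc}$. For a balanced graph it multiplies the Euclidean distance to the constant vectors by at most $e^{-c\lambda_2t}$, so
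\[
\operatorname{osc}(e^{-ctL}z)\le\sqrt{N/2}\,e^{-c\lambda_2t}\operatorname{osc}z.
\]
Hence \eqref{mix} holds for $z=y$ with $\eta=1/2$, $\tau=\ln(2N)/(2c\lambda_2)$ and $e_+-e_-=\operatorname{osc}e$. It gives $q\le2\tau(\nu_1+\nu_2)$, and thus \eqref{trunc} with this number in place of $S/c$. In case (U) the conditions on $c$ arise only from \eqref{trunc} and \eqref{mix}. The proofs of Lemma~\ref{lem.apriori} and Theorem~\ref{thm.main} therefore apply once $2\tau(\nu_1+\nu_2)<q_*$ and $(K_*+\lambda/2)\tau<1/2$.
\end{IEEEproof}

This solves the problem of strong linear coupling posed in \cite[Section V]{PC}. For the parameters used there ($\nu_1=k_3=k_5=0.7$, $\nu_2=\nu_4=\nu_6=0.35$, $K_i=1$, $p=4$) we have $u_\infty=0.05$. By Theorem~\ref{thm.bound}, the boundedness hypothesis of \cite{PC} holds exactly when $\sup g_0<0.05$. The protocol \eqref{rect} with $M=0.7$ violates this hypothesis, and yet for large $c$ it keeps every nonnegative solution bounded and synchronizes it.

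\section{Concluding remarks}

Theorem~\ref{thm.main} shows that an equilibrium of one cell and a spanning tree suffice for strong linear coupling to bound and synchronize identical Goodwin's oscillators. Saturated coupling does the same once its amplitude reaches the range of the repression function. By Theorem~\ref{thm.no}, no smaller amplitude works for all oscillators with that range.

Several questions remain open. We do not know the least amplitude for an individual oscillator, which may be well below $M_*$. For graphs that are not strongly connected and $u_0>u_-$, there is a gap between the sufficient condition $u_+-u_0\ge H$ and the worst-case necessary condition $u_+-u_-\ge H$. Our results also say nothing about almost global synchronization at small amplitudes, or about the mean-field couplings of \cite{Gonze}.

\end{document}
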